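# Distributed Population Dynamics in Strictly Stable Games: An Exact Criterion for Prime Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—In distributed population dynamics, agents switch only between strategies that are adjacent in a graph. We ask on which graphs payoff-improving switches can lead to equilibrium in every strictly stable game. For prime graphs (those without nontrivial modules), the answer is exact: this is possible if and only if no three strategies are pairwise non-adjacent. On any graph with that property, and for any continuous strictly stable game, improving switches lead from every state arbitrarily close to a local equilibrium, where no agent has a better neighboring strategy. Suppose also that the graph is connected, that the game is continuously differentiable and strongly stable, and that its only local equilibrium is an interior Nash equilibrium. Then a randomly switched version of the distributed Smith dynamics converges to it almost surely. On every other prime graph, and on every connected graph with an induced five-node path, we construct a single smooth game of this kind that keeps all payoff-improving dynamics away from equilibrium, from an open set of initial states.

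## I. INTRODUCTION

Stable games, also called contractive or monotone games, are the main class beyond potential games for which population dynamics converge globally [2], [3]. In a well-mixed population, the Smith dynamics [4] reach the Nash equilibrium of every smooth strictly stable game. Passivity-based designs build on this fact [5], [6].

Barreiro-Gomez, Obando, and Quijano [1] derived distributed population dynamics by allowing switches only along the links of a graph of strategies. For the distributed replicator and Smith dynamics, they proved asymptotic stability of an interior equilibrium when the graph is connected and the game has a strictly concave potential. For stable games without a potential, their result concerns only the projection dynamics, which can produce negative masses. Later work treats boundary equilibria and capacity constraints, again by means of a potential [7], [8]. It is therefore natural to ask which graphs retain the convergence theory of stable games.

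We study this question for the whole class of dynamics in which no agent switches to a worse strategy. Let $\alpha(\mathcal G)$ be the largest number of pairwise non-adjacent strategies. The contributions are as follows.

*i)* If $\alpha(\mathcal G)\le 2$, then in every continuous strictly stable game, improving switches lead from any state arbitrarily close to a local equilibrium (Theorem 1).

*ii)* If a connected graph contains a configuration that we call a hinge, then one smooth, strongly stable game traps all improving dynamics. Its Nash equilibrium is interior and is the only local equilibrium (Theorem 2).

*iii)* On connected graphs with $\alpha(\mathcal G)\le2$, a random link schedule that does not depend on the game makes the distributed Smith dynamics converge almost surely in all games with the properties listed in *ii)* (Theorem 3).

Every prime graph with $\alpha(\mathcal G)\ge3$ has a hinge, so these results classify prime graphs completely (Theorem 4). Non-prime graphs that have $\alpha(\mathcal G)\ge 3$ and no hinge are only partly classified.

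Particular dynamics are known to cycle in stable games. Examples are an excess payoff dynamic [3, Example 6.1] and, on a continuous strategy space, mean-field Langevin descent-ascent [9]. Theorem 2 instead excludes a whole class of dynamics, in the spirit of [10]. The property established in Theorem 1 is a population version of weak acyclicity. The idea of turning such a property into convergence by random revision comes from [11], [12].

Section II introduces the graphs and games, and Section III defines the dynamics. Section IV-A determines when invariant sets contain equilibria. Section IV-B proves convergence and the classification. Examples, discussion, and conclusions follow in Sections V–VII.

## II. PRELIMINARIES

### A. Graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph on the strategy set $\mathcal V=\{1,\dots,n\}$. The neighbors of $i$ form the set $\mathcal N_i$. We write $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$ and $\mathcal C_i=\mathcal V\setminus\bar{\mathcal N}_i$. A *clique* is a possibly empty set of pairwise adjacent nodes. Thus $\alpha(\mathcal G)\le2$ if and only if every $\mathcal C_i$ is a clique.

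A nonempty set $X\subseteq\mathcal V$ is a *module* if each node outside $X$ is adjacent to all of $X$ or to none of $X$. A graph with $n\ge4$ is *prime* if its only modules are $\mathcal V$ and the singletons. A prime graph and its complement are both connected. Paths with at least four nodes, cycles with at least five nodes, and asymptotically almost all graphs are prime.

**Definition 1.** A *hinge* consists of distinct nodes $a,b,c$, a path $\mathcal P$ from $a$ to $b$, and a path $\mathcal Q$ from $c$ to $b$, such that the paths share only $b$, no node of $\mathcal P$ is adjacent to $c$, and no node of $\mathcal Q$ is adjacent to $a$.

The nodes $a,b,c$ are pairwise non-adjacent, so both paths have inner nodes. An induced five-node path is a hinge.

**Proposition 1.** *Every prime graph with $\alpha(\mathcal G)\ge3$ has a hinge.*

*Proof.* Let $\mathcal G$ be prime and have no hinge. Fix a node $c$, a connected component $D$ of the subgraph induced by $\mathcal C_c$, and a connected component $X$ of the complement of the subgraph induced by $D$.

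Suppose that some $v\in\mathcal N_c$ is adjacent to some, but not all, nodes of $X$. Then there are non-adjacent $a,b\in X$ such that $v$ is adjacent to $b$ and not to $a$. A path from $a$ to $b$ in $D$ and the path $(c,v,b)$ form a hinge. Hence no such $v$ exists, and $X$ is a module. It follows that $X$ is a singleton, so $D$ is a clique.

Consequently, no $\mathcal C_c$ contains an induced three-node path. Equivalently, the complement of $\mathcal G$ has no induced paw (a triangle with a pendant link). Olariu's theorem [13] states that a connected paw-free graph is triangle-free or complete multipartite. The second alternative would make $\mathcal G$ disconnected. The first gives $\alpha(\mathcal G)\le2$. $\square$

### B. Population Games

For a nonnegative vector or matrix $z$, let $|z|$ be the sum of its entries. For a vector, let $z(S)=\sum_{i\in S}z_i$. The unit vectors are denoted by $e_i$. States belong to $\Delta=\{x\in\mathbb R^n_+:|x|=1\}$, and node $i$ is *used* if $x_i>0$. A game is a continuous map $F=(f_1,\dots,f_n):\Delta\to\mathbb R^n$. The *best* nodes of a set are those with the largest payoff in that set.

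**Definition 2.** The game is *strictly stable* if $(y-x)^\top(F(y)-F(x))<0$ for all $x\ne y$ in $\Delta$.

Every nonempty compact convex $P\subseteq\Delta$ contains a state $y$ with $F(y)^\top(z-y)\le0$ for all $z\in P$ [14]. In a strictly stable game this state is unique, and we call it the *equilibrium of $P$*. The equilibrium of $\Delta$ is the Nash equilibrium $x^*$. It satisfies

$$F(x)^\top(x^*-x)>0\quad\text{for all }x\ne x^*.\tag{1}$$

**Definition 3.** A state is a *local equilibrium* if $f_i\ge f_j$ for every used node $i$ and every $j\in\mathcal N_i$.

Nash equilibria are local equilibria. The converse can fail even for potential games on a three-node path [7, Example 3.6]. The following class of games has no such spurious equilibria.

**Definition 4.** A game is *regular* if it is continuously differentiable, it is strongly stable in the sense that $z^\top DF(x)z<0$ for all $x\in\Delta$ and all $z\ne0$ with $\sum_i z_i=0$, and its Nash equilibrium is interior and is its only local equilibrium.

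## III. IMPROVING DYNAMICS ON GRAPHS

### A. Improving Trajectories

An absolutely continuous curve in $\Delta$ is an *improving trajectory* if, at almost every time,

$$\dot x_i=\sum_{j\in\mathcal N_i}(q_{ji}-q_{ij}),\qquad q_{ij}\ge0,\qquad q_{ij}=0\ \text{ if } f_j<f_i.\tag{2}$$

The flows $q_{ij}$ may depend on time, on the past, and on the entire game. The distributed replicator and Smith dynamics of [1] correspond to $q_{ij}=x_ix_j[f_j-f_i]_+$ and $q_{ij}=x_i[f_j-f_i]_+$, where $[s]_+=\max(s,0)$. Condition (2) slightly relaxes the strong positive correlation of [7].

The positive results need only a simple kind of motion. A *move* from $x$ is a segment from $x$ to $x+s(e_j-e_i)$, with $j\in\mathcal N_i$ and $0<s\le x_i$, at every point of which $f_j>f_i$.

**Definition 5.** A set $K\subseteq\Delta$ is *invariant* if it is nonempty and compact and contains every move that starts in it. A graph is *solvable* if, for every strictly stable game, every invariant set contains a local equilibrium.

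A move with $s<x_i$ remains a move when its starting point is slightly perturbed, and a move with $s=x_i$ is a limit of such moves. Hence the closure of the set of states reachable from a given state by finitely many moves is invariant. Solvability therefore means that, in every strictly stable game, moves lead from every state arbitrarily close to a local equilibrium.

### B. Switched Distributed Smith Dynamics

On a connected graph with $n\ge 2$, consider

$$\dot x_i=\sum_{j\in\mathcal N_i}a_{ij}(t)\big(x_j[f_i-f_j]_+-x_i[f_j-f_i]_+\big),\tag{3}$$

where $a_{ij}(t)=a_{ji}(t)\in\{0,1\}$ indicates whether a link is active. Time is divided into rounds $k=1,2,\dots$, each with two phases.

1) *Random phase:* Draw $\nu\ge0$ with $\Pr(\nu=m)=2^{-m-1}$. Activate $\nu$ uniformly chosen links, one at a time, each for an exponentially distributed time of mean one.

2) *Synchronous phase:* Activate all links for $k$ units of time.

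All draws are independent. The schedule can be generated in advance, and each node uses only the masses and payoffs of itself and its neighbors.

## IV. INVARIANT SET AND CONVERGENCE ANALYSIS

### A. Invariant Set Analysis

A *plan* is a nonnegative $n\times n$ matrix $\pi$ with $\pi_{ij}=0$ unless $j\in\bar{\mathcal N}_i$. It sends mass $\pi_{ij}$ from $i$ to $j$. Its vectors of departures and arrivals are $\pi^-_i=\sum_j\pi_{ij}$ and $\pi^+_j=\sum_i\pi_{ij}$. The first lemma shows that a plan can be carried out if its transfers are justified by the payoffs at its *final* state.

**Lemma 1.** *Let $F$ be strictly stable, $K$ invariant, and $x\in K$. Let $\pi$ be a plan with $\pi^-\le x$, and set $y=x-\pi^-+\pi^+$. If $f_j(y)\ge f_i(y)$ whenever $\pi_{ij}>0$, then $y\in K$.*

*Proof.* Consider the plans $\sigma\le\pi$ for which $z=y+\sigma^--\sigma^+$ belongs to $K$. They form a compact set containing $\pi$. Choose one that minimizes $|\sigma|$. Since $y\ge\pi^+\ge\sigma^+$, we have $z\ge\sigma^-$. If $z\ne y$, strict stability gives

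$$\sum_{i,j}\sigma_{ij}\big(f_j(z)-f_i(z)\big)=F(z)^\top(y-z)>F(y)^\top(y-z)\ge0.$$

Thus $\sigma_{ij}>0$ and $f_j(z)>f_i(z)$ for some pair, and $z_i>0$. A short move from $i$ to $j$ reduces $\sigma_{ij}$, contradicting minimality. Hence $y=z\in K$. $\square$

We apply this lemma by dividing a state into *groups*, $x=\sum_kx^k$, where $x^k\ge0$ is supported on an *allowed set* $S_k$. Let $P$ be the polytope of all sums $\sum_kz^k$ in which $z^k\ge0$ is supported on $S_k$ and $|z^k|=|x^k|$. A state of $P$ is its equilibrium if and only if, in one (equivalently, every) such representation, each group occupies only best nodes of its allowed set.

Suppose that $x\in K$ and that all allowed sets are cliques. Each group can then be sent to its equilibrium position by a plan, so the equilibrium of $P$ belongs to $K$ by Lemma 1. We call this operation *equilibrating* the groups.

**Theorem 1.** *Every graph with $\alpha(\mathcal G)\le2$ is solvable.*

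*Proof.* Suppose that $F$ is strictly stable and that an invariant set $K$ contains no local equilibrium. In particular, $x^*\notin K$. We will commit part of the population to destinations prescribed by $x^*$, bring the rest to a standstill, and then remove the commitments gradually.

A *labeling* consists of a state $x\in K$, a plan $\pi$, and nonnegative vectors $\xi,\theta$ such that

$$x=\pi^-+\xi+\theta,\qquad r:=x^*-\pi^+\ge0.$$

Thus $|r|=|\xi|+|\theta|$. If $\xi_i>0$, $r_j>0$, and $j\in\bar{\mathcal N}_i$, we may *commit* the amount $\min(\xi_i,r_j)$ by subtracting it from $\xi_i$ and adding it to $\pi_{ij}$. This does not change $x$. Each commitment shrinks the support of $\xi$ or of $r$, so only finitely many can be made in succession. When none is possible,

$$\xi_w>0\ \Longrightarrow\ \operatorname{supp}r\subseteq\mathcal C_w.\tag{4}$$

*Step 1: An extremal mass.* Call a labeling *admissible* if $\operatorname{supp}\theta\cup\operatorname{supp}r$ is a clique. Commitments preserve admissibility.

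Every admissible labeling has $\xi\ne0$. Otherwise, $\pi$ together with a plan from $\theta$ to $r$ would send $x$ to $x^*$. All destinations of this plan are best nodes at $x^*$, so Lemma 1 would give $x^*\in K$.

Admissible labelings exist. Start from any $x\in K$ with $\pi=0$ and $\theta=0$, and commit as long as possible. At the end, either $r=0$ or (4) places $\operatorname{supp}r$ in a clique. The admissible labelings form a compact set. Let

$$h=\max\{|\theta|:\ (x,\pi,\xi,\theta)\text{ is admissible}\}.$$

Call a labeling, admissible or not, *stalled* if $|\theta|=h$ and the following hold at $x$:

- (a) $f_i\ge f_j$ whenever $\pi_{ij}>0$;
- (b) $f_i\ge f_j$ whenever $\xi_i>0$ and $j\in\mathcal N_i$;
- (c) $f_i\ge f_j$ whenever $\theta_i>0$ and $r_j>0$.

These conditions are closed, so the stalled labelings also form a compact set.

*Step 2: A stalled labeling exists.* Among admissible labelings with $|\theta|=h$, choose one that minimizes $|\xi|$. Since $\xi\ne0$, there is a node $t$ with $r_t>0$. No commitment is possible, so $\xi$ is supported on the clique $\mathcal C_t$. Equilibrate the following groups:

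- $\xi$, with allowed set $\mathcal C_t$;
- $\theta$, with allowed set $\operatorname{supp}\theta\cup\operatorname{supp}r$;
- each $\pi_{ij}e_i$, with allowed set $\{i,j\}$.

Take the new positions of the first two groups as $\xi$ and $\theta$. Record the part of $\pi_{ij}$ that arrives at $j$ in the diagonal entry $\pi_{jj}$. This leaves $r$, $|\xi|$, and $|\theta|$ unchanged, so the result is another minimizing admissible labeling. It satisfies (a) and (c).

If a node of $\operatorname{supp}\xi$ had a better neighbor, that neighbor would lie outside $\mathcal C_t$, hence in $\bar{\mathcal N}_t$. We could move a little of $\xi$ there and commit it to $t$, reducing $|\xi|$. Thus (b) holds too.

*Step 3: The structure of a stalled labeling.* We claim that every stalled labeling has nodes $w,t$ with the following properties:

- (d) $\xi_w>0$, and $\xi$ is supported on best nodes of $\bar{\mathcal N}_w$;
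- (e) $t\in\mathcal C_w$, $r_t>0$, and $f_t>f_w$;
- (f) $\theta$ is the restriction of $x$ to $\mathcal C_w$;
- (g) $x'(\mathcal C_w)\le h$ for all $x'\in K$ in a neighborhood of $x$.

By (1) and (a),

$$0<F(x)^\top(x^*-x)\le F(x)^\top(r-\xi-\theta).\tag{5}$$

In particular, $r\ne0$. Let $t$ be a best node of $\operatorname{supp}r$, and put $\lambda=f_t$. Let $\xi^\circ$ be the restriction of $\xi$ to nodes with payoff below $\lambda$, and let $\theta^\circ=\theta+\xi-\xi^\circ$. By (c), every node of $\operatorname{supp}\theta^\circ$ earns at least $\lambda$. Hence (5) forces $\xi^\circ\ne0$.

By (b), $\operatorname{supp}\xi^\circ$ lies in the clique $\mathcal C_t$, so its nodes have a common payoff $p<\lambda$. Let $T=\{j:f_j>p\}$. Then $\operatorname{supp}\theta^\circ\subseteq T$, and $T\subseteq\mathcal C_i$ for every $i\in\operatorname{supp}\xi^\circ$. Subtracting $p$ from all payoffs in (5) yields

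$$0<\sum_j(f_j-p)(r_j-\theta_j^\circ)\le(\lambda-p)\big(r(T)-|\theta^\circ|\big).$$

Therefore $r(\mathcal V\setminus T)<|\xi^\circ|$.

Starting from $(x,\pi,\xi^\circ,\theta^\circ)$, commit as long as possible, and call the result $(x,\hat\pi,\hat\xi,\theta^\circ)$. These commitments can only have destinations outside $T$, so $\hat\xi_w>0$ for some $w$. By (4) and the inclusion $T\subseteq\mathcal C_w$, the resulting labeling is admissible. Maximality of $h$ gives $\theta^\circ=\theta$ and $\xi^\circ=\xi$. This proves (d) and (e).

Set $\eta=\hat\xi_w/2$. Let $\sigma$ be the plan with $\sigma_{wj}=x_j^*$ for $j\in\bar{\mathcal N}_w$ and all other entries zero. The plan $\tilde\pi=(1-\eta)\hat\pi+\eta\sigma$ satisfies $\tilde\pi^+\le x^*$, with equality on $\bar{\mathcal N}_w$. Moreover,

$$x-\tilde\pi^-=\eta\hat\pi^-+\hat\xi-\eta\,x^*(\bar{\mathcal N}_w)e_w+\theta\ge\eta x.$$

Hence $x'\ge\tilde\pi^-$ for all $x'\in K$ near $x$. Label such an $x'$ with the plan $\tilde\pi$, taking as $\theta'$ the restriction of $x'-\tilde\pi^-$ to $\mathcal C_w$. This labeling is admissible, so

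$$x'(\mathcal C_w)-\tilde\pi^-(\mathcal C_w)\le h.\tag{6}$$

At $x'=x$, the left side equals $h+\eta\hat\pi^-(\mathcal C_w)$. Thus $\hat\pi^-(\mathcal C_w)=\tilde\pi^-(\mathcal C_w)=0$. This proves (f), and (6) becomes (g).

*Step 4: Removing the commitments.* Choose a stalled labeling that minimizes the lower semicontinuous function

$$J=|\pi|+\sum_{i:\ f_i<\max_jf_j}\theta_i.$$

If $J=0$, then $x=\xi+\theta$ is a local equilibrium by (b). Hence $J>0$. Take $w,t$ from Step 3, and divide $x$ into the following groups:

- (G1) $\xi$, with allowed set $\bar{\mathcal N}_w$;
- (G2) the part of $\theta$ on best nodes of $\mathcal V$, with allowed set $\mathcal C_w$;
- (G3) $\theta_ie_i$ for each other $i\in\operatorname{supp}\theta$, with allowed set $\{i\}\cup(\operatorname{supp}r\cap\mathcal C_w)$;
- (G4) $\pi_{ij}e_i$ for each $\pi_{ij}>0$, with allowed set $\{i,j\}$.

All allowed sets except possibly that of (G1) are cliques. By (a), (c), (d), and (f), $x$ is the equilibrium of the associated polytope $P_0$.

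If there is a group of type (G3), reassign a small mass $\varepsilon$ from it to (G2). Otherwise, reassign mass $\varepsilon$ from a group of type (G4) to (G1). By (f), the reassigned mass already lies in its new allowed set. Let $P_\varepsilon$ be the new polytope and $y_\varepsilon$ its equilibrium. Since $P_\varepsilon\to P_0$ in the Hausdorff distance, continuity and uniqueness give $y_\varepsilon\to x$ as $\varepsilon\to0$.

We can represent $y_\varepsilon$ so that its (G1) group $\xi'$ tends to $\xi$. Indeed, for a small fixed $\varepsilon_0$, the pairs $(\varepsilon,z)$ with $0\le\varepsilon\le\varepsilon_0$ and $z\in P_\varepsilon$ form a polytope $\Omega$. For each $s\in(0,1)$, the set $(1-s)(0,x)+s\Omega$ is a neighborhood of $(0,x)$ in $\Omega$. Thus $(\varepsilon,y_\varepsilon)$ is a convex combination of $(0,x)$, with weight tending to one, and a point of $\Omega$. Combine their group representations with the same weights.

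Now construct a plan from $x$ to $y_\varepsilon$. Groups (G2)–(G4) go directly to their new positions. Within (G1), every node other than $w$ sends its excess over $\xi'$ to $w$, or receives its deficit from $w$. For small $\varepsilon$, the total sent by $w$ within this group is less than $\xi_w$, and $\xi'_w>0$. Every destination is then a best node, at $y_\varepsilon$, of the corresponding allowed set. Lemma 1 gives $y_\varepsilon\in K$.

Label $y_\varepsilon$ with $\xi'$, the sum $\theta'$ of groups (G2) and (G3), and the plan $\pi'$ obtained from the groups (G4) as in Step 2. Then $\pi'^+\le\pi^+$, $|\theta'|=h$, and (a) holds.

If a node of $\operatorname{supp}\xi'$ had a better neighbor, that neighbor would be in $\mathcal C_w$. A short move would then raise the mass of $\mathcal C_w$ above $h$, contradicting (g) for small $\varepsilon$. Thus (b) holds.

By (d), (e), and continuity, $t$ still earns more than every node of $\bar{\mathcal N}_w$. Therefore (G2) occupies best nodes of $\mathcal V$. If groups of type (G3) are present, then $r$ has not changed, and they earn at least as much as every node of $\operatorname{supp}r$. Thus (c) holds.

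The new labeling is stalled, and its value of $J$ is smaller by at least $\varepsilon$. This contradiction proves the theorem. $\square$

**Remark 1.** The proof uses neither differentiability nor an interior equilibrium. The state $x^*$ serves only to show that suitable moves exist. The dynamics (3) do not need to know it. $\diamond$

We now turn to the obstruction. In the game below, the two paths of a hinge open alternately, and the state cannot enter a pentagon that surrounds the equilibrium.

**Theorem 2.** *Let $\mathcal G$ be connected and have a hinge. There exist a $C^\infty$ regular game and a compact set $K\subset\Delta$, with nonempty relative interior and $x^*\notin K$, that no improving trajectory can leave. In particular, $\mathcal G$ is not solvable.*

*Proof.* Call $a,b,c$ the *terminals*. Let $W=\mathcal V\setminus\{a,b,c\}$ and $O=\mathcal V\setminus(\mathcal P\cup\mathcal Q)$. Use the coordinates

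$$y=(y_1,y_2)=(90x_a-30,\ 90x_c-30)\in[-30,60]^2.$$

For a small $\delta>0$, choose a smooth odd function $d$ with $d'\ge\delta$, $d(s)=\delta s$ for $|s|\le10$, and $d(12)>60$. Define

$$\begin{aligned}
f_a&=g_1(y):=y_2-d(y_1),\qquad f_b=0,\qquad f_c=g_2(y):=-y_1-d(y_2),\\
f_k&=\beta_k(y)-Nx(W)-Mx_k,\qquad k\in W.
\end{aligned}\tag{7}$$

Here $\beta_k=\phi$ on the inner nodes of $\mathcal P$, $\beta_k=\psi$ on those of $\mathcal Q$, and $\beta_k=\chi$ on $O$. These functions and the constants $M,N$ are chosen below. Since $y^\top g(y)<0$ for $y\ne0$, the vector $g=(g_1,g_2)$ vanishes only at $y=0$.

*Step 1: Choice of the functions.* Say that $\mathcal P$ is *open* at $y$ if $g_1\ne0$ and $\phi>\min(0,g_1)$. Likewise, $\mathcal Q$ is *open* if $g_2\ne0$ and $\psi>\min(0,g_2)$. Consider the pentagon

$$\Pi=\{y:\ |y_1|\le9,\ |y_2|\le6,\ y_1+y_2\ge-12\}.$$

Table I attaches a node set, a threshold, and an inequality to each side.

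**Table I.** The sides of $\Pi$.

| Side | Set $S$ | Threshold $\tau_S$ | Inequality |
|---|---|---|---|
| $y_2=6$ | $\{c\}$ | 36 | $\psi<g_2$ |
| $y_1=9$ | $\{a\}$ | 39 | $\phi<g_1$ |
| $y_2=-6$ | $\mathcal P$ | 66 | $\psi<\min(0,\phi)$ |
| $y_1+y_2=-12$ | $\{b\}$ | 42 | $\max(\phi,\psi)<0$ |
| $y_1=-9$ | $\mathcal Q$ | 69 | $\phi<\min(0,\psi)$ |

We need smooth $\phi,\psi$ such that:

- (P1) each inequality of Table I holds on its closed side;
- (P2) at every $y\ne0$, at least one path is open;
- (P3) $\psi\ge\phi$ where $g_1=0$, and $\phi\ge\psi$ where $g_2=0$;
- (P4) $\phi=\psi=1$ unless $2<\|y\|_\infty<10$.

First define $\phi,\psi$ on $\partial\Pi$ by linear interpolation between cyclically consecutive rows of Table II.

**Table II.** Values on $\partial\Pi$.

| $y$ | $(y_2,-y_1)$ | $\phi$ | $\psi$ | Path open on the segment to the next point |
|---|---|---|---|---|
| $(-9,6)$ | $(6,9)$ | $-1$ | $1$ | $\mathcal Q$ |
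| $(-6,6)$ | $(6,6)$ | $1$ | $1$ | $\mathcal P$ |
| $(9,6)$ | $(6,-9)$ | $1$ | $-10$ | $\mathcal P$ |
| $(9,3)$ | $(3,-9)$ | $1$ | $2$ | $\mathcal Q$ |
| $(9,-6)$ | $(-6,-9)$ | $-7$ | $-8$ | $\mathcal Q$ |
| $(6,-6)$ | $(-6,-6)$ | $-2$ | $-3$ | $\mathcal P$ |
| $(-6,-6)$ | $(-6,6)$ | $-2$ | $-3$ | $\mathcal P$ |
| $(-9,-3)$ | $(-3,9)$ | $-2$ | $-1$ | $\mathcal P$ |
| $(-9,-2)$ | $(-2,9)$ | $-1$ | $1$ | $\mathcal Q$ |

For $\delta=0$, we have $g=(y_2,-y_1)$ on $\partial\Pi$. Conditions (P1) and (P2) then follow by checking the endpoints of each segment. Condition (P3) holds strictly, because $\psi-\phi$ equals $1/3$, $2$, $-22/5$, and $-1$ at $(9,0)$, $(-9,0)$, $(0,6)$, and $(0,-6)$, respectively.

By compactness, these strict conditions persist for small $\delta>0$ and for smooth approximations of $\phi,\psi$. Conditions (P2) and (P3) then hold on a neighborhood $U\subset\{2<\|y\|_\infty<10\}$ of $\partial\Pi$. Take a smooth cutoff $\zeta$ with values in $[0,1]$, supported in $U$ and equal to one near $\partial\Pi$. Replace $(\phi,\psi)$ by $\zeta\cdot(\phi,\psi)+(1-\zeta)(1,1)$. This gives (P1)–(P4).

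Fix $L>1+\max(|g_1|,|g_2|,|\phi|,|\psi|)$, with the maximum taken over $[-30,60]^2$. Choose a smooth $\chi$ with values in $[-L,1]$ such that $\chi(0)=1$ and $\chi=-L$ for $\|y\|_\infty\ge2$. Then $\chi\le\min(\phi,\psi)$.

*Step 2: Strong stability.* For $\sum_iz_i=0$,

$$\begin{aligned}
z^\top DF(x)z={}&-90d'(y_1)z_a^2-90d'(y_2)z_c^2-Nz(W)^2\\
&+\sum_{k\in W}\Big(90z_k\,\nabla\beta_k(y)^\top(z_a,z_c)-Mz_k^2\Big).
\end{aligned}$$

The gradients are bounded. We can therefore fix $M>0$ so large that this expression is negative for all such $z\ne0$, all $x$, and all $N\ge0$. The constant $N$ is chosen last and is large. Note that

$$Nx(W)\ge2L\ \Longrightarrow\ \text{every node of $W$ earns less than every terminal.}\tag{8}$$

*Step 3: Local equilibria.* Let $x$ be a local equilibrium, and put $\kappa=Nx(W)$. If $k\in W$ is used, then so is each neighbor $l\in W$ with $\beta_l\ge\beta_k$, since otherwise $f_l>f_k$. Thus the inner nodes of each path are all used or all unused. Call the path *occupied* in the first case.

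The same observation, with connectivity and $\chi\le\min(\phi,\psi)$, shows that if $\kappa>0$, then some used node of $W$ is adjacent to a terminal. By (8), $\kappa<2L$. Hence $90x(W)<1$ for large $N$. Definition 3 also gives two facts:

- (F1) The inner nodes of an occupied path have a common payoff, which is at least that of both ends. If its worse end is used, the two ends earn the same.
- (F2) Each used end of an unoccupied path earns at least $\beta_k-\kappa$, where $k$ is an inner node of the path.

Suppose that $\|y\|_\infty>2$. We first find an open path whose worse end is used, using $90x_b>29-y_1-y_2$.

- If $\|y\|_\infty\le12$, all terminals are used, and (P2) applies.
- If some $y_i>12$, then $g_i<0$. The corresponding path is open by (P4), and its worse end, $a$ or $c$, is used.
- Otherwise, $y_1,y_2\le12$ and some $y_i<-12$. Then $g_i>0$, the corresponding path is open, and its worse end $b$ is used.

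Assume that this path is $\mathcal P$; the argument for $\mathcal Q$ is the same. By (F1), it is unoccupied. By (F2), $\phi-\kappa\le\min(0,g_1)$, so $\kappa>0$. A used node adjacent to a terminal cannot belong to $O$, because $\chi=-L$. Hence $\mathcal Q$ is occupied, and $\psi-\kappa>f_b=0$. It follows that $\psi>\phi$. By (P4), $\|y\|_\infty<10$, so all terminals are used. Now (F1) gives $g_2=0$, contradicting (P3).

Therefore $\|y\|_\infty\le2$. All terminals are used, and $\phi=\psi=1\ge\chi$. Moreover,

$$1-\kappa>\min(f_a,f_b,f_c).\tag{9}$$

This is clear if $\kappa=0$. If $\kappa>0$, it follows by considering a used node of $W$ adjacent to a terminal.

By (9), (F2), and (F1), any path that ends at a worst terminal is occupied, and its ends earn the same. Thus $b$ is a worst terminal, and the same conclusion applies to both paths. Hence $g=0$ and $y=0$.

At $y=0$, all $\beta_k$ equal one. By (9), every neighbor of a terminal is used, so all nodes are used. An interior local equilibrium on a connected graph is a Nash equilibrium. Hence $x=x^*$. Since $x^*$ is itself a local equilibrium, the game is regular, and $y=0$ at $x^*$.

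*Step 4: The trapping set.* For the five sets in Table I, let $B_S(x)=90x(S)-\tau_S$. Define

$$B=\max_SB_S,\qquad K=\{x\in\Delta:\ Nx(W)\le2L,\ B(x)\ge0\}.$$

Up to errors of at most $90x(W)$, the functions $B_S$ are

$$y_2-6,\quad y_1-9,\quad -y_2-6,\quad -y_1-y_2-12,\quad -y_1-9,$$

which are the affine functions defining $\Pi$. Thus $x^*\notin K$. The set $K$ contains a relative neighborhood of $e_a$. By (8), improving trajectories preserve the inequality $Nx(W)\le2L$.

By (P1) and compactness, there is $\eta\in(0,1)$ with the following property for all large $N$. If $Nx(W)\le2L$, $|B(x)|\le\eta$, and $B_S(x)=B(x)$, then $\|y\|_\infty>2$ and the inequality attached to $S$ holds with margin $\eta$. Take $N$ so large that also $2LM/N<\eta$, which gives $Mx_k<\eta$ for all $k\in W$.

At such a state, every link leaving $S$ leads to a strictly lower payoff. For links into $O$, this follows from $\chi=-L$. By Definition 1, the other links are:

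- from $\{c\}$ or $\mathcal P$ to inner nodes of $\mathcal Q$;
- from $\{a\}$ or $\mathcal Q$ to inner nodes of $\mathcal P$;
- from $\{b\}$ to inner nodes of either path.

In each case, the claim follows from (7) and the corresponding inequality of Table I. The term $Nx(W)$ cancels when two inner nodes are compared.

By (2), no mass leaves $S$ at such a state. Hence the absolutely continuous function $B(x(t))$ has a nonnegative derivative at almost every time at which $|B|\le\eta$. It cannot pass from a nonnegative to a negative value, so no improving trajectory leaves $K$. $\square$

**Remark 2.** The game is chosen before the dynamics. Link weights, switching schedules, memory, and central coordination cannot overcome the obstruction while (2) holds. The distributed projection dynamics of [1] satisfy (2) as long as they remain in $\Delta$, so they can escape from $K$ only by producing a negative mass. $\diamond$

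### B. Convergence Analysis

On a solvable graph, the schedule of Section III-B finds the required moves without knowledge of the game.

**Theorem 3.** *Let $\mathcal G$ be connected and solvable, with $n\ge2$, and let $x(t)$ follow (3) from any state of $\Delta$.*

*i) If $F$ is Lipschitz continuous and strictly stable, then almost surely $x(t)$ enters every neighborhood of the set of local equilibria at arbitrarily large times.*

*ii) If $F$ is regular, then $x(t)\to x^*$ almost surely.*

*Proof.* A move from $i$ to $j$ that does not empty $i$ is performed in finite time by activating only the link $\{i,j\}$. As in Section III-A, the closure of the set of states reachable by finitely many single-link activations is therefore invariant. It contains a local equilibrium.

Fix an open neighborhood $U$ of the local equilibria. From every state, some finite list of activations ends in $U$. The same list works for nearby durations and nearby initial states. By compactness of $\Delta$, the probability that a random phase ends in $U$ has a positive lower bound that does not depend on its initial state. By the conditional Borel–Cantelli lemma, infinitely many random phases end in $U$ almost surely. Taking a countable family of neighborhoods proves *i)*.

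For *ii)*, we first show that $x^*$ is locally exponentially stable when all links are active. Define the $C^1$ function

$$H(f)=\frac12\sum_i\sum_{j\in\mathcal N_i}x_i^*[f_j-f_i]_+^2,$$

and put $u=\nabla H(F(x))$ and $e=\|x-x^*\|$. Then $\sum_iu_i=0$, $\|u\|=O(e)$, and $\dot x=u+O(e^2)$.

Strong stability gives $F(x)^\top(x^*-x)\ge c_1e^2$ for some $c_1>0$. Together with Lipschitz continuity, this bounds $\max_if_i-\min_if_i$ above and below by positive multiples of $e$. Since the graph is connected and $x^*$ is interior, $H(F(x))$ is bounded above and below by positive multiples of $e^2$. Euler's identity $u^\top F(x)=2H(F(x))$ then gives $\|u\|\ge c_2e$ with $c_2>0$. For small $e$,

$$\frac{d}{dt}H(F(x))=u^\top DF(x)u+O(e^3)\le-c_3H(F(x)),\qquad c_3>0.$$

Hence there are $C,\gamma,e_0>0$ such that, during a synchronous phase, an initial error $e\le e_0$ is at most $Ce\exp(-\gamma t)$ after time $t$.

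Let $T_k$ be the length of the $k$th random phase and $E_k$ the error at its end. All the vector fields in (3) vanish at $x^*$ and share a Lipschitz constant $\Lambda$. Thus $E_k\le e_0$ implies

$$E_{k+1}\le C\exp(-\gamma k+\Lambda T_{k+1})\,E_k.$$

The $T_k$ are identically distributed with finite mean, so $T_k/k\to0$ almost surely. The factor multiplying $E_k$ is therefore eventually at most $1/2$. By the proof of *i)*, $E_k\le e_0$ infinitely often. Hence $E_k\to0$. For large $k$, the error between the ends of the $k$th and $(k+1)$th random phases is at most $\max(C,1)E_k$. This proves *ii)*. $\square$

**Theorem 4.** *For a prime graph $\mathcal G$, the following are equivalent.*

*i) Among any three strategies, at least two are adjacent.*

*ii) In every continuous strictly stable game, moves lead from every state arbitrarily close to a local equilibrium.*

*iii) In every regular game, the dynamics (3) converge almost surely to the Nash equilibrium from every state.*

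*iv) In every regular game and from every state, some improving trajectory has the Nash equilibrium as a limit point.*

*Proof.* Theorem 1 shows that *i)* implies *ii)*, and Theorem 3 shows that *ii)* implies *iii)*. Solutions of (3) are improving trajectories, so *iii)* implies *iv)*. If *i)* fails, Proposition 1 provides a hinge, and Theorem 2 shows that *iv)* fails. $\square$

## V. ILLUSTRATIVE EXAMPLES

### A. Paths, Cycles, and Sparse Networks

By Theorems 1 and 2, a path is solvable exactly when it has at most four nodes, and a cycle exactly when it has at most five. The threshold separates two graphs used in [1]: the four-node path of the rock–paper–scissors example and the five-node path of the drinking water controller. This is a statement about those graphs, not about the particular payoffs used there.

Every connected graph of diameter at least four has an induced five-node path and is not solvable. If agents may switch to any strategy within $\ell$ links, the same conclusion holds whenever the diameter exceeds $3\ell$. Thus no fixed switching radius suffices on all connected networks.

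### B. Dense Networks

Two cliques joined by an arbitrary set of links satisfy $\alpha(\mathcal G)\le2$ and are solvable. By Theorem 4, the complement of a solvable prime graph is triangle-free, so it has at most $n^2/4$ links by Mantel's theorem. A solvable prime graph therefore has at least $n(n-2)/4$ links.

Density alone is not sufficient. From a complete graph with $n\ge5$, delete the links $ab$, $bc$, $ac$, $uc$, and $va$, where $a,b,c,u,v$ are distinct. The paths $(a,u,b)$ and $(c,v,b)$ form a hinge, so the resulting graph is not solvable.

### C. Networks with a Hub

The next result shows that primality cannot be dropped from Theorem 4. Applied repeatedly, it implies that every star is solvable.

**Proposition 2.** *Suppose that every neighbor of a node $c$ is adjacent to all other nodes. If $\mathcal G-c$ is solvable, then so is $\mathcal G$.*

*Proof.* Suppose that an invariant set $K$ of a strictly stable game contains no local equilibrium. Let $z(s)$ be the equilibrium of $\{x\in\Delta:x_c=s\}$. It depends continuously on $s$. Put $s_0=\min_Kx_c$. An invariant singleton is a local equilibrium, so $s_0<1$.

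After rescaling, $K\cap\{x_c=s_0\}$ is an invariant set of a strictly stable game on $\mathcal G-c$. It therefore contains a state with no move within $\mathcal G-c$. By the choice of $s_0$, no move out of $c$ is possible there either. Hence some used neighbor of $c$ earns less than $c$. This neighbor is adjacent to all other nodes, so the state is $z(s_0)$, and $c$ is its best node.

Let $s_1$ be the largest $s$ such that $z(s)\in K$ and $c$ is a best node at $z(s)$. Any move from $z(s_1)$ goes from a used node $v$ into $c$, and such a move exists. Thus $s_1<1$, and $c$ is the only best node. For small $\varepsilon>0$, the node $v$ is still used and $c$ is still best at $z(s_1+\varepsilon)$. Route all changes through $v$, as in Step 4 of the proof of Theorem 1. Lemma 1 gives $z(s_1+\varepsilon)\in K$, a contradiction. $\square$

## VI. DISCUSSION

In a potential game, every move raises the potential, so each invariant set contains a local equilibrium on any graph. Stable games have no such common measure of progress. Inequality (1) guarantees a profitable transfer toward the equilibrium, but the transfer may have to cross a poorly paid strategy. A hinge lets a strongly stable game block these transfers in turn while always leaving another move available.

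The results have three limits. First, the obstruction applies to dynamics that satisfy (2). It does not cover logit dynamics, or algorithms that modify the payoffs with prices or barrier terms. It shows that, on a connected graph with a hinge, an algorithm that moves mass along links, stays in $\Delta$, and solves all regular games must sometimes send mass to a worse strategy.

Second, Theorem 3 relies on random switching and gives no global convergence rate. We do not claim that the unswitched distributed Smith dynamics converge whenever $\alpha(\mathcal G)\le2$.

Third, the classification is complete for prime graphs only. Theorems 1 and 2 do not require primality, but the hinge-free graphs with $\alpha(\mathcal G)\ge3$, all of which have a nontrivial module, are settled here only as far as Proposition 2 applies.

## VII. CONCLUSIONS

On a prime graph, improving switches can approach a local equilibrium from every state of every strictly stable game exactly when no three strategies are pairwise non-adjacent. Under that condition, one game-independent random schedule makes the distributed Smith dynamics converge almost surely in all regular games. On all other prime graphs, a single regular game defeats every improving dynamic from an open set of initial states.

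## REFERENCES

[1] J. Barreiro-Gomez, G. Obando, and N. Quijano, "Distributed population dynamics: Optimization and control applications," *IEEE Transactions on Systems, Man, and Cybernetics: Systems*, vol. 47, no. 2, pp. 304–314, 2017.

[2] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

[3] J. Hofbauer and W. H. Sandholm, "Stable games and their dynamics," *Journal of Economic Theory*, vol. 144, no. 4, pp. 1665–1693, 2009.

[4] M. J. Smith, "The stability of a dynamic model of traffic assignment: An application of a method of Lyapunov," *Transportation Science*, vol. 18, no. 3, pp. 245–252, 1984.

[5] M. J. Fox and J. S. Shamma, "Population games, stable games, and passivity," *Games*, vol. 4, no. 4, pp. 561–583, 2013.

[6] M. Arcak and N. C. Martins, "Dissipativity tools for convergence to Nash equilibria in population games," *IEEE Transactions on Control of Network Systems*, vol. 8, no. 1, pp. 39–50, 2021.

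[7] N. Mandal and P. Tallapragada, "Dynamics of a stratified population of optimum seeking agents on a network, Part I: Modeling and convergence analysis," arXiv:2012.12599.

[8] J. Martinez-Piazuelo, N. Quijano, and C. Ocampo-Martinez, "Nash equilibrium seeking in full-potential population games under capacity and migration constraints," *Automatica*, vol. 141, 110285, 2022.

[9] J.-C. Mourrat and L. Pillaud-Vivien, "Oscillating solutions to the mean-field Langevin descent-ascent flow," arXiv:2604.11134, 2026.

[10] S. Hart and A. Mas-Colell, "Uncoupled dynamics do not lead to Nash equilibrium," *American Economic Review*, vol. 93, no. 5, pp. 1830–1836, 2003.

[11] H. P. Young, "The evolution of conventions," *Econometrica*, vol. 61, no. 1, pp. 57–84, 1993.

[12] J. W. Friedman and C. Mezzetti, "Learning in games by random sampling," *Journal of Economic Theory*, vol. 98, no. 1, pp. 55–84, 2001.

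[13] S. Olariu, "Paw-free graphs," *Information Processing Letters*, vol. 28, no. 1, pp. 53–54, 1988.

[14] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Mathematica*, vol. 115, pp. 271–310, 1966.
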